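# On the Convergence of Lagrangian Bounds in Partly Convex Optimization Without Coercivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tuy proved that the Lagrangian bounds of a continuous partly convex program become exact as the partition sets shrink, provided some Lagrangian is coercive in the convex variables. We determine the limit of these bounds for arbitrary lower semicontinuous data. It is either $-\infty$ or the value of a convex program obtained in at most $m+1$ reduction steps, where $m$ is the number of constraints. Assuming dual feasibility at the limit point and a local boundedness property implied by continuity, we replace coercivity by a condition that is necessary and sufficient for exactness for all right-hand sides. For semialgebraic data, we also give a variant of the algorithm whose estimates always tend to the optimal value and whose cluster points are optimal whenever the optimum is attained. The condition imposed on its mesh sizes is sharp.

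**Key words:** Branch and bound, Coercivity, Duality gap, Lagrangian bound, Partly convex programming, Semialgebraic data

## 1. Introduction

Many nonconvex problems, among them pooling problems and bilinear matrix inequalities, become convex once a few variables are fixed. Their common form is the *partly convex problem*

$$f^*=\inf\{F(x,y)\mid G(x,y)\le 0,\ x\in C,\ y\in D\}. \tag{GPC}$$

Throughout, $C$ is a nonempty compact convex subset of a compact rectangle $X\subset\mathbb R^n_+$, and $D\subset\mathbb R^p_+$ is nonempty, closed and convex. The function $F$ and the components of $G=(G_1,\dots,G_m)$ are real valued, lower semicontinuous (l.s.c.) on $X\times D$, and convex in $y$.

Let $L(x,y,\lambda)=F(x,y)+\langle\lambda,G(x,y)\rangle$. A natural solution method subdivides only the $x$-space and assigns to each rectangle $M$ the *Lagrangian bound*

$$\beta(M)=\sup_{\lambda\ge0}\ \inf\{L(x,y,\lambda)\mid x\in M\cap C,\ y\in D\}. \tag{1}$$

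We write $\beta(M,u)$ for this bound when the constraint is $G\le u$, and we set

$$v(x,u)=\inf\{F(x,y)\mid G(x,y)\le u,\ y\in D\}.$$

A *filter* is a nested sequence of rectangles $M_k$ that meet $C$ and whose diameters tend to zero. It collapses to a point $x^*\in C$. The bounds are *eventually exact* along the filter if

$$\lim_{k\to\infty}\beta(M_k)=v(x^*,0). \tag{2}$$

When this holds for all filters, the branch and bound method converges [18, Theorem 2].

The approach goes back to Falk [12] and was developed by Ben-Tal, Eiger and Gershovitz [1], Dür and Horst [11], and Dür [10]. Our starting point is the paper of Tuy [18]. His Theorem 3 gives (2) for compact $D$. His Theorem 4 gives (2) for unbounded $D$ when $F$ and $G$ are continuous and the following holds at $x^*$:

**(S)** *For some $\tilde\lambda\ge0$, $L(x^*,y,\tilde\lambda)\to+\infty$ as $y\in D$, $\|y\|\to\infty$.*

Further sufficient conditions, also for partly monotonic problems, appear in [19, 20]. Orders of convergence on compact domains are studied in [13]. For linear data, a related question arises in finite adaptability for robust optimization, where [14] gives counterexamples and a sufficient condition.

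To our knowledge, three questions have remained open for (GPC): (1) what is the limit of the bounds when (S) fails? (2) which condition is necessary as well as sufficient for exactness? (3) can the method be made to converge with no condition at infinity?

Section 2 answers the first question with no additional assumption. Section 3 answers the second for exactness for all right-hand sides, assuming dual feasibility at $x^*$ and a local boundedness property. Both assumptions follow from those of Tuy's Theorem 4, which is recovered in a stronger form. Section 4 answers the third question for semialgebraic data, by a change in the algorithm. Section 5 applies this algorithm to the two problem classes considered in [18].

Several tools are borrowed. Horizon limits, and the convergence of convex hulls under a pointedness assumption, are treated in [16, Chapter 4]. Exactness for all right-hand sides is a form of Cesari's property (Q) [4]. Our removal of pointedness by repeated projection is modelled on facial reduction [3], and a similar recursion describes unbounded sequences in [9]. Growing compact restrictions are a familiar device (see [7] for the convex case), as is the use of Łojasiewicz-type growth estimates in place of constraint qualifications [6].

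## 2. What Is the Limit of the Lagrangian Bounds?

Fix a filter $\{M_k\}$ collapsing to $x^*$. In $\mathbb R^{m+1}$ let $e=(0,\dots,0,1)$ and

$$E(x)=\{(u,t)\mid G(x,y)\le u,\ F(x,y)\le t\ \text{ for some } y\in D\},\qquad Z_k=\bigcup_{x\in M_k\cap C}E(x).$$

Each $E(x)$ is convex, and

$$E(x)\subset\operatorname{epi}v(x,\cdot)\subset\operatorname{cl}E(x). \tag{3}$$

The sets $Z_k$ decrease and contain $E(x^*)$. For $\pi\in\mathbb R^{m+1}$ define

$$h(\pi)=\lim_{k\to\infty}\ \inf_{z\in Z_k}\langle\pi,z\rangle\in[-\infty,+\infty).$$

Note that $h(\pi)=-\infty$ unless $\pi\ge0$. The limit in $k$ is a supremum, so it commutes with the supremum in (1):

$$\lim_{k\to\infty}\beta(M_k,u)=\sup_{\lambda\in\mathbb R^m}\,[\,h(\lambda,1)-\langle\lambda,u\rangle\,]. \tag{4}$$

Given a subspace $W\subset\mathbb R^{m+1}$, let $q$ be the orthogonal projection onto $W^\perp$ and put

$$\begin{aligned}
P(W)&=\{\lim qz_k\mid z_k\in Z_k\},\\
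H(W)&=\{\lim s_k\,qz_k\mid z_k\in Z_k,\ s_k\ge0,\ s_k\to0\},\\
K(W)&=W+\operatorname{conv}H(W),\qquad W^+=K(W)\cap(-K(W)).
\end{aligned}$$

Thus $P(W)$ and $H(W)$ are the limit points and the limit directions of the data, taken modulo $W$. Since the $Z_k$ are nested, limits of subsequences also belong to these sets, and both sets are closed by a diagonal argument. Moreover, $P(W)\supset qE(x^*)$, the set $H(W)$ is a cone containing $qe$, and $W^+$ is a subspace containing $W$.

Call $W$ *neutral* if every $\pi$ with $h(\pi)>-\infty$ is orthogonal to $W$. Call it *reducing* if it is neutral and $W^+=W$.

LEMMA 1. *The sequence $W_0=\{0\}$, $W_{i+1}=W_i^+$ reaches a reducing subspace in at most $m+1$ steps.*

*Proof.* Let $W$ be neutral and $h(\pi)>-\infty$. Then $\langle\pi,qz\rangle=\langle\pi,z\rangle$ for all $z$, so

$$\langle\pi,\cdot\rangle\ge h(\pi)\ \text{ on }P(W),\qquad \langle\pi,\cdot\rangle\ge0\ \text{ on }K(W). \tag{5}$$

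Hence $\pi\perp W^+$, and $W^+$ is neutral. The $W_i$ are therefore neutral, and their dimension increases until $W_i^+=W_i$. □

THEOREM 1. *Let $W$ be a reducing subspace. If $e\in W$, then $\beta(M_k,u)=-\infty$ for all $k$ and $u$. If $e\notin W$, then the convex set $\Omega=\operatorname{conv}P(W)+K(W)$ is closed, and for every $u\in\mathbb R^m$*

$$\lim_{k\to\infty}\beta(M_k,u)=\min\{t\mid (u,t)\in\Omega\}>-\infty, \tag{6}$$

*where $\min\emptyset=+\infty$.*

*Proof.* If $e\in W$, neutrality gives $h(\lambda,1)=-\infty$ for all $\lambda$, and (4) applies. Assume $e\notin W$, and write $P$, $H$ for $P(W)$, $H(W)$.

*Step 1: functionals that are coercive modulo $W$.* Since $W^+=W$, the cone $\operatorname{conv}H\subset W^\perp$ contains no line. The compact set $\operatorname{conv}\{w\in H\mid\|w\|=1\}$ therefore misses the origin. By separation,

$$\Pi=\{\pi\in W^\perp\mid\langle\pi,w\rangle>0\ \text{ for all } w\in H\setminus\{0\}\}$$

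is nonempty, and it is open in $W^\perp$. As $qe\in H\setminus\{0\}$, every $\pi\in\Pi$ has a positive last coordinate.

For each $\pi\in\Pi$ there is a positive integer $r$ such that

$$\langle\pi,w\rangle\ge\|w\|/r-r\qquad\text{for all } w\in qZ_r. \tag{7}$$

Otherwise there would be $w_k\in qZ_k$ with $\langle\pi,w_k\rangle<\|w_k\|/k-k$. Then $\|w_k\|\to\infty$, and a cluster point $w$ of $w_k/\|w_k\|$ would be a unit vector of $H$ with $\langle\pi,w\rangle\le0$.

By (7), $h(\pi)$ is finite. Choose $z_k\in Z_k$ with $\langle\pi,z_k\rangle\to h(\pi)$. By (7) again, $\{qz_k\}$ is bounded, so it has a cluster point in $P$. Together with (5), this gives

$$h(\pi)=\min_{z\in\Omega}\langle\pi,z\rangle\qquad\text{for all }\pi\in\Pi. \tag{8}$$

*Step 2: $\Omega$ is closed.* It suffices to show that the subset $\operatorname{conv}P+\operatorname{conv}H$ of $W^\perp$ is closed. By Carathéodory's theorem, a convergent sequence in this set can be written as

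$$\sum_{i=0}^{m+1}(\theta_i^\nu a_i^\nu+w_i^\nu),\qquad a_i^\nu\in P,\quad w_i^\nu\in H,\quad \theta_i^\nu\ge0,\quad \sum_i\theta_i^\nu=1.$$

Fix $\pi\in\Pi$. Inequality (7) passes to $P$ and yields $\langle\pi,w\rangle\ge\|w\|/r$ on $H$. Hence all the vectors $\theta_i^\nu a_i^\nu$ and $w_i^\nu$ are bounded. After passing to a subsequence, these vectors and the weights converge.

The limit of $w_i^\nu$ lies in $H$. If $\lim\theta_i^\nu>0$, then $a_i^\nu$ converges to a point of $P$. If $\lim\theta_i^\nu=0$, choose $z_\nu\in Z_\nu$ with $\|qz_\nu-a_i^\nu\|\le1$. Then $\lim\theta_i^\nu a_i^\nu=\lim\theta_i^\nu qz_\nu\in H$. The positive limit weights add up to 1, so the limit of the sum lies in $\operatorname{conv}P+\operatorname{conv}H$.

*Step 3: the formula.* Let $\varphi=\inf\{t\mid(u,t)\in\Omega\}$. By Step 1, $\varphi>-\infty$. By Step 2, it is attained when finite. If $(u,t)\in\Omega$, then (5) gives $h(\lambda,1)\le\langle\lambda,u\rangle+t$ for every $\lambda$. So the limit in (4) is at most $\varphi$.

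Conversely, let $t<\varphi$. Then $(u,t)\notin\Omega$, and there is $\pi$ with

$$\inf_{z\in\Omega}\langle\pi,z\rangle>\langle\pi,(u,t)\rangle.$$

Being bounded below on $\Omega$, the functional $\pi$ vanishes on $W$ and is nonnegative on $H$. Add to it a small positive multiple of an element of $\Pi$. The sum lies in $\Pi$, and by (8) the strict inequality persists. After scaling, the sum has the form $(\lambda,1)$, and (8) gives $h(\lambda,1)-\langle\lambda,u\rangle>t$. So the limit in (4) is at least $\varphi$. □

Denote by $\varphi\{M_k\}$ the right-hand side of (6) for $u=0$, with the value $-\infty$ if $e\in W$. Then (2) holds if and only if $\varphi\{M_k\}=v(x^*,0)$.

Theorem 1 also determines the gap left by the whole algorithm. A *subdivision rule* assigns to each rectangle a finite partition into subrectangles. It is *exhaustive* if the diameters tend to zero along every infinite descending chain.

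COROLLARY 1. *Starting from $X$, repeatedly subdivide a rectangle with the smallest bound by a fixed exhaustive rule. Then the smallest bound converges to the minimum of $\varphi\{M_k\}$ over all filters of this rule. In particular, it converges to $f^*$ if and only if $\varphi\{M_k\}\ge f^*$ for each of these filters.*

*Proof.* The smallest bounds $\mu_1\le\mu_2\le\cdots$ have a limit $\mu$. Every filter of the rule has a member in every partition, so $\mu\le\varphi\{M_k\}$. By König's lemma, the selected rectangles contain an infinite chain, and its bounds form a subsequence of $\{\mu_i\}$. If all its members meet $C$, it is a filter with $\varphi=\mu$. Otherwise $\mu=+\infty$, and equality holds for every filter. □

## 3. When Are the Bounds Eventually Exact?

Define the dual feasible set at $x$ and an associated subspace by

$$\Lambda(x)=\{\lambda\ge0\mid\inf_{y\in D}L(x,y,\lambda)>-\infty\},\qquad W(x)=\{(\lambda,1)\mid\lambda\in\Lambda(x)\}^\perp.$$

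The subspace $W(x)$ and the affine hull of $\Lambda(x)$ determine each other.

If $\Lambda(x)\ne\emptyset$, then $W(x)$ is the lineality space of $\operatorname{cl}E(x)$. To see this, let $B$ be the convex cone of functionals bounded below on $E(x)$. Its dual cone is the recession cone of $\operatorname{cl}E(x)$ [15, Corollary 14.2.1], so the lineality space is $B^\perp$. For $\pi\in B$ and $\lambda\in\Lambda(x)$, the vector $\pi+(\lambda,1)\in B$ has a positive last coordinate. Hence $B$ and $\Lambda(x)\times\{1\}$ span the same space.

Continuity will be replaced by the following weaker property.

**(U)** *For some $y^0\in D$, the functions $F(\cdot,y^0)$ and $G_i(\cdot,y^0)$ are bounded above on a neighbourhood of $x^*$ in $C$.*

THEOREM 2. *Let $\{M_k\}$ collapse to $x^*$. Assume (U) and $\Lambda(x^*)\neq\emptyset$. Then $\beta(M_k,u)\to v(x^*,u)$ for every $u\in\mathbb R^m$ if and only if*

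**(T)** *$v(x^*,u)\le t$ whenever $(u,t)=\lim(z_k+w_k)$ with $z_k\in Z_k$ and $w_k\in W(x^*)$.*

*In this case $W(x^*)$ is a reducing subspace.*

*Proof.* Put $W=W(x^*)$ and $\bar E=\operatorname{cl}E(x^*)$. A functional $\pi$ with $h(\pi)>-\infty$ is bounded below on $\bar E$, so $W$ is neutral. Also $e\notin W$, because $\Lambda(x^*)\ne\emptyset$.

Suppose the bounds are exact for every $u$, and let $(u,t)$ be as in (T). Neutrality gives $h(\lambda,1)\le\langle\lambda,u\rangle+t$ for all $\lambda$. By (4), $v(x^*,u)\le t$.

Now assume (T). Taking $z_k\in E(x^*)$ and $w_k=0$, we obtain from (3) that $\bar E=\operatorname{epi}v(x^*,\cdot)$. Taking $w_k=qz_k-z_k$, we obtain $P(W)\subset\bar E$.

By (U) there is a point $z^0$ that lies in $E(x)$ for all $x\in C$ near $x^*$. Let $w=\lim s_kqz_k\in H(W)$, where $z_k\in E(x_k)$ and $x_k\in M_k\cap C$. For fixed $s>0$ and large $k$, convexity of $E(x_k)$ gives

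$$(1-ss_k)z^0+ss_kz_k\in E(x_k)\subset Z_k.$$

The projections of these points tend to $qz^0+sw$, which therefore lies in $P(W)\subset\bar E$. Since $s>0$ is arbitrary, $w$ is a recession direction of $\bar E$.

Thus $K(W)$ lies in the recession cone of $\bar E$, whose lineality space is $W$. It follows that $W$ is reducing and that $\Omega\subset\bar E$. On the other hand, $\Omega$ is closed and contains $qE(x^*)+W\supset E(x^*)$. Hence $\Omega=\operatorname{epi}v(x^*,\cdot)$, and (6) completes the proof. □

We say that the bounds are *exact at $x^*$* if $\beta(M_k,u)\to v(x^*,u)$ for every $u$ and every filter collapsing to $x^*$. The *cubic filter* at $x^*$ consists of the cubes with centre $x^*$ and side $1/k$, intersected with $X$.

COROLLARY 2. *Assume (U) and $\Lambda(x^*)\ne\emptyset$. Suppose that $\Lambda(x^*)$ has an interior point, or that the affine hull of $\Lambda(x)$ is the same for all $x\in C$ near $x^*$. Then the bounds are exact at $x^*$ if and only if $v$, as a function on $C\times\mathbb R^m$, is l.s.c. at every point $(x^*,u)$.*

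*Proof.* In either case $E(x)+W(x^*)\subset\operatorname{cl}E(x)$ for $x\in C$ near $x^*$. A point $(u,t)$ as in (T) is then a limit of points $(u_k,t_k)\in E(x_k)$ with $x_k\to x^*$. So lower semicontinuity implies (T). Conversely, (T) for the cubic filter, with $w_k=0$, gives lower semicontinuity. □

COROLLARY 3. *Conditions (S) and (U) imply that the bounds are exact at $x^*$.*

*Proof.* Write $\tilde L=L(\cdot,\cdot,\tilde\lambda)$, and let $\tilde L(x,y^0)\le\kappa$ for $x\in C$ near $x^*$. Choose $R>0$ such that $\tilde L(x^*,y)>\kappa+1$ for all $y\in D$ with $\|y-y^0\|=R$. By lower semicontinuity and compactness, this inequality persists for $x$ near $x^*$. For such $x$, convexity gives

$$\tilde L(x,y)\ge\kappa+\|y-y^0\|/R\qquad(y\in D,\ \|y-y^0\|\ge R).$$

Each $G_i(x^*,\cdot)$ has an affine minorant on $D$. Hence $\tilde\lambda+\varepsilon\in\Lambda(x^*)$ for all small $\varepsilon\in\mathbb R^m_+$, and $\Lambda(x^*)$ has an interior point.

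The same estimate shows that $\{y_k\}$ is bounded whenever $x_k\to x^*$ and $F(x_k,y_k)$, $G(x_k,y_k)$ are bounded above. As $F$ and $G$ are l.s.c., $v$ is l.s.c. at each $(x^*,u)$. Corollary 2 applies. □

REMARK 1. Corollary 3 contains Theorem 4 of [18], and Corollary 2 applies well beyond (S). For instance, let $y=(y',y'')$, with $y'$ in a compact convex set and $y''\ge0$. Let

$$F=F_0(x,y')+\langle c,y''\rangle,\qquad G=G_0(x,y')+Ay'',$$

with $F_0$, $G_0$ continuous. Then $\Lambda(x)=\{\lambda\ge0\mid c+A^T\lambda\ge0\}$ does not depend on $x$. The graph of $E$ is closed, because the contribution of $y''$ is a fixed polyhedral cone. So the bounds are exact as soon as $\Lambda(x)\neq\emptyset$. Yet (S) fails whenever $Ad\le0$ and $\langle c,d\rangle\le0$ for some nonzero $d\ge0$.

The subspace $W(x^*)$ cannot be omitted from (T), as the next example shows.

EXAMPLE 1. Consider

$$\min\{x+y_3\mid y_1-y_2\le0,\ \ 4-2x-x(y_1-y_2)-y_3\le0,\ \ 1\le x\le2,\ \ y\ge0\}.$$

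The function $v(x,u)=x+\max\{0,\,4-2x-xu_1-u_2\}$ is continuous, and every subproblem satisfies Slater's condition. Since $v(x,0)=4-x$, the optimum is $f^*=2$, attained at $x=2$.

Here $\Lambda(x)=\{\lambda\mid\lambda_1=x\lambda_2,\ 0\le\lambda_2\le1\}$. Only $\lambda=0$ is feasible for two different values of $x$, so $\beta([r,s])=r$ whenever $r<s$. The algorithm therefore collapses to $x=1$, the worst point of the interval. (Equations that move with the parameter also drive the counterexamples in [14].)

For a filter of nondegenerate intervals, Lemma 1 takes two steps, $W_1=\mathbb R(1,-x^*,0)$ and $W_2=\mathbb R^2\times\{0\}$, and gives $\Omega=\{(u,t)\mid t\ge x^*\}$.

We call the data *semialgebraic* if $C$, $D$ and the graphs of $F$, $G$ are semialgebraic sets. For such data, the motion of the dual feasible set seen in Example 1 is one of only two typical obstructions.

COROLLARY 4. *Let the data be semialgebraic, with $\Lambda(x)\ne\emptyset$ for all $x\in C$. For $x^*\in C$ outside a set of dimension less than $\dim C$, the bounds are exact at $x^*$ if and only if $v(x^*,\cdot)$ is l.s.c. and the affine hull of $\Lambda(x)$ is constant for $x\in C$ near $x^*$.*

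*Proof.* A semialgebraic set-valued map on $C$ with closed values is continuous outside a set of dimension less than $\dim C$ [5]. Apply this to $x\mapsto\operatorname{cl}E(x)$. After removing a further set of lower dimension, we may assume that (U) holds and that $\dim W(x)$ is constant near $x^*$.

If $v(x^*,\cdot)$ is l.s.c., then (3) and the continuity of $\operatorname{cl}E$ show that $v$ is l.s.c. at each $(x^*,u)$. Corollary 2 gives sufficiency.

Conversely, apply Theorem 2 to the cubic filter. Condition (T) shows that $v(x^*,\cdot)$ is l.s.c. Since $W(x^*)$ is reducing, we can choose a basis of $W(x^*)^\perp$ in the relatively open set $\Pi$. By (7), its members are bounded below on a common $Z_r$. They are thus orthogonal to $W(x)$ for $x\in M_r\cap C$. Hence $W(x)\subset W(x^*)$, with equality near $x^*$ by dimension. □

## 4. Can All Conditions at Infinity Be Dropped?

Example 1 shows that the bound (1) can fail on a small bilinear program. We now modify the algorithm so that it converges for all semialgebraic data.

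Put $D(R)=\{y\in D\mid\|y\|_1\le R\}$ and cut $D$ into the slabs

$$D_0=D(1),\qquad D_j=\{y\in D\mid 2^{j-1}\le\|y\|_1\le2^j\},\quad j\ge1.$$

These sets are compact, and they are convex because $\|y\|_1$ is linear on $\mathbb R^p_+$. Let $\beta_j(M)$ be the bound (1) with $D_j$ in place of $D$. It equals $+\infty$ if $D_j$ or $M\cap C$ is empty. Fix an exhaustive subdivision rule and positive mesh sizes $\delta_k\downarrow0$.

**Algorithm.** Begin with a list containing the single pair $(X,0)$. Stage $k=1,2,\dots$ runs as follows.

1. Add $(X,k)$ to the list.
2. Select a pair $(M,j)$ in the list that minimizes $\beta_j(M)+j/k^2$.
3. If $\operatorname{diam}M>\delta_k$, replace this pair by the pairs $(M',j)$, with $M'$ in the subdivision of $M$, and return to 2.
4. Otherwise record $M^k=M$, $j_k=j$, $\gamma_k=\beta_j(M)$, and pass to the next stage.

Each stage is finite, by exhaustiveness and König's lemma.

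THEOREM 3. *Let the data be semialgebraic, and let*

$$\lim_{k\to\infty}\frac{\log(1/\delta_k)}{k}=+\infty, \tag{9}$$

*as is the case for $\delta_k=1/k!$. Then:*

(i) *If $x\in C$ and the rectangles $N_k\ni x$ have diameters at most $\delta_k$, then $\min_{j\le k}\beta_j(N_k)\to v(x,0)$.*

(ii) *$\gamma_k\to f^*$, whether $f^*$ is finite or infinite.*

(iii) *Suppose (GPC) has an optimal solution, and let $j^*$ be the least $j$ such that one has $y\in D_j$. Then there are $\kappa,\alpha>0$ such that, for all large $k$,*

$$j_k=j^*\qquad\text{and}\qquad 0\le f^*-\gamma_k\le\kappa\,\delta_k^\alpha.$$

*Moreover, every cluster point $x^*$ of a sequence $x^k\in M^k$ is part of an optimal solution $(x^*,y^*)$.*

(iv) *If (GPC) is feasible but has no optimal solution, then $j_k\to\infty$.*

*Proof.* For $\xi\in C$, $R\ge1$ and $\delta>0$ put

$$\begin{aligned}
f(\xi,R)&=\min\{F(\xi,y)\mid G(\xi,y)\le0,\ y\in D(R)\},\\
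\ell(\xi,R,\delta)&=\sup_{\lambda\ge0}\ \inf\{L(x,y,\lambda)\mid x\in C,\ \|x-\xi\|\le\delta,\ y\in D(R)\}.
\end{aligned}$$

Let $f(R)$ and $\ell(R,\delta)$ be their infima over $\xi\in C$. All these values exceed $-\infty$. We have $f(R)\ge f^*$, and $f(R)$ is attained when finite. From the definitions,

$$\beta_j(M)\ge\ell(R,\delta)\qquad\text{if }\operatorname{diam}M\le\delta\text{ and }2^j\le R. \tag{10}$$

Theorem 3 of [18] states that (2) holds for l.s.c. data when the domain of $y$ is compact. Applied to $D(R)$ and the cubic filter at $\xi$, it gives

$$\ell(\xi,R,\delta)\uparrow f(\xi,R)\qquad(\delta\downarrow0). \tag{11}$$

(This is trivial if $D(R)$ is empty.) Let $t<f(R)$. By (11), each $\xi\in C$ has a relatively open neighbourhood $U_\xi$ in $C$ and a multiplier $\lambda_\xi$ with $L(\cdot,\cdot,\lambda_\xi)\ge t$ on $U_\xi\times D(R)$. This cover of $C$ has a positive Lebesgue number, so $\ell(R,\delta)\ge t$ for small $\delta$. With weak duality we obtain

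$$\ell(R,\delta)\uparrow f(R)\qquad(\delta\downarrow0). \tag{12}$$

We next let $R$ grow. By (12), the number

$$\Delta(R)=\sup\{\delta\in(0,1]\mid\ell(R,\delta)\ge\min\{f(R),R\}-1/R\}$$

is positive for every $R\ge1$. The function $\Delta$ is defined from the data by a first-order formula, so it is semialgebraic by the Tarski–Seidenberg theorem. A semialgebraic function of one variable grows at most polynomially [2, Section 2.6]. Hence $\Delta(R)\ge R^{-N}$ for some $N$ and all large $R$. By (9), $\delta_k<\Delta(2^k)$ for large $k$, and therefore

$$\ell(2^k,\delta_k)\ge\min\{f(2^k),2^k\}-2^{-k}\qquad\text{for all large }k. \tag{13}$$

*Proof of* (i). Repeat the derivation of (13) with $\xi=x$ fixed, using (11) in place of (12). For large $k$ this gives

$$\min\{f(x,2^k),2^k\}-2^{-k}\le\min_{j\le k}\beta_j(N_k)\le f(x,2^k),$$

the second inequality being weak duality. Since $f(x,2^k)\downarrow v(x,0)$, the claim follows.

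*Proof of* (ii). By (10) and (13),

$$\gamma_k\ge\min\{f^*,2^k\}-2^{-k}\qquad\text{for all large }k. \tag{14}$$

Let $(x,y)$ be feasible, with $y\in D_j$. At every stage $k\ge j$ the list contains a pair $(M,j)$ with $x\in M$, and $\beta_j(M)\le F(x,y)$. The selection rule gives

$$\gamma_k+j_k/k^2\le F(x,y)+j/k^2. \tag{15}$$

Thus $\limsup\gamma_k\le f^*$, while (14) gives $\liminf\gamma_k\ge f^*$.

*Proof of* (iii). Apply (15) to an optimal solution with $y\in D_{j^*}$ and combine it with (14). For large $k$ we get

$$j_k\le j^*+k^22^{-k}<j^*+1.$$

If $j_k<j^*$ held infinitely often, then (10), (12) and (ii) would give $f^*\ge f(2^{j^*-1})$. There would then be an optimal solution in an earlier slab, contrary to the choice of $j^*$. So $j_k=j^*$ for large $k$.

Put $R^*=2^{j^*}$. By (10) and (15), $\ell(R^*,\delta_k)\le\gamma_k\le f^*$ for large $k$. The nonnegative semialgebraic function $\delta\mapsto f^*-\ell(R^*,\delta)$ tends to zero with $\delta$, by (12). It is therefore at most $\kappa\delta^\alpha$ for some $\kappa,\alpha>0$ and all small $\delta$ [2, Section 2.6].

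Let $x^*$ be a cluster point of $\{x^k\}$. For large $k$ the set $M^k$ meets $C$, since $\gamma_k<+\infty$. Hence $x^*\in C$. For every $\delta>0$, infinitely many $M^k$ lie in the ball of radius $\delta$ about $x^*$, so $\ell(x^*,R^*,\delta)\le f^*$. By (11), $f(x^*,R^*)\le f^*$, and any $y^*$ attaining $f(x^*,R^*)$ gives an optimal solution.

*Proof of* (iv). If $j_k\le j$ infinitely often, then (10), (12) and (ii) give $f(2^j)\le f^*<+\infty$. A point attaining $f(2^j)$ would be optimal. □

Condition (9) cannot be weakened, and semialgebraicity cannot be replaced by continuity.

THEOREM 4. *Let intervals be subdivided at their midpoints. For every sequence $\delta_k\downarrow0$ there is a continuous problem (GPC), linear in $y$, with $n=1$, $m=p=2$ and an optimal solution, for which $\gamma_k\not\to f^*$. If (9) fails, this problem can be chosen semialgebraic.*

*Proof.* Let $\omega$ be continuous and nondecreasing on $\mathbb R$, with $\omega(s)=0$ for $s\le0$. On $C=X=[0,1]$ and $D=\mathbb R^2_+$ consider

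$$\min\{y_2\mid 1-\omega(x-\tfrac13)\,y_1-y_2\le0,\ \ 1-\omega(\tfrac13-x)\,y_1-y_2\le0\}.$$

For each $x$, one of the constraints reads $y_2\ge1$. So $f^*=1$, attained at $y=(0,1)$.

Let $\delta_k\le1$, and let $(M,k)$ be the pair with $\frac13\in M$ at the end of stage $k$. Pairs with index $k$ first appear in this stage, and only intervals longer than $\delta_k$ are halved. Hence $M$ is longer than $\delta_k/2$. The point $\frac13$ divides every dyadic interval containing it in the ratio $1:2$ or $2:1$. Both endpoints of $M$ are therefore farther than $\delta_k/6$ from $\frac13$.

Take $y=(2^k,0)\in D_k$. For any $\lambda\ge0$, the average of $L(\cdot,y,\lambda)$ over the two endpoints is at most

$$(\lambda_1+\lambda_2)\bigl(1-2^{k-1}\omega(\delta_k/6)\bigr).$$

Consequently $\beta_k(M)\le0$, and so $\gamma_k\le1/k$, whenever

$$\omega(\delta_k/6)\ge2^{1-k}. \tag{16}$$

The choice $\omega(s)=\sum_{i\ge1}2^{1-i}\min\{1,6s/\delta_i\}$ for $s\ge0$ satisfies (16) for all $k$. If (9) fails, there is an integer $N\ge1$ with $\delta_k\ge2^{-Nk}$ for infinitely many $k$. The semialgebraic choice $\omega(s)=s^{1/(2N)}$ for $s\ge0$ then satisfies (16) infinitely often. □

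REMARK 2. Apart from the rate in (iii), semialgebraicity was used only to bound $1/\Delta(R)$. Suppose instead that the data are definable in the structure $\mathbb R_{\mathrm{an},\exp}$, which allows exponentials, logarithms and real powers. Every definable function of one variable is then eventually bounded by a finite iterate of $\exp$ [8]. So Theorem 3, without the rate, holds for such data with $\delta_k=1/T_k$, where $T_1=1$ and $T_{k+1}=\exp T_k$.

REMARK 3. Each $\beta_j(M)$ is a valid bound for its own slab. In case (iii), $\gamma_k$ is a valid bound for the whole problem from some stage on. The theorem does not identify that stage, so it provides convergence but no stopping test.

## 5. Applications

We return to the two problem classes that were treated in [18] under condition (S).

I. *The Pooling and Blending Problem.* Consider, as in [1],

$$\min\{\langle c,y\rangle\mid A(x)y\le b,\ y\ge0,\ x\in X\},$$

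and suppose that $A(x)$ is affine in $x$. Each slab $D_j$ is a polytope with at most $2p$ vertices. The Lagrangian is affine in $x$ and in $y$ separately, so

$$\beta_j(M)=\sup\{t\mid\lambda\ge0,\ \ t\le\langle c,y\rangle+\langle\lambda,A(x)y-b\rangle\ \ \forall x\in\operatorname{vert}M,\ y\in\operatorname{vert}D_j\}.$$

This is a linear program with at most $2p\cdot2^n$ vertex constraints, compared with $p\cdot2^n$ for the bound (1). Theorem 3 applies to every such problem. In particular, it does not need the assumption of [18] that for each $x$ some $\lambda\ge0$ satisfies $c+A(x)^T\lambda>0$.

II. *The Bilinear Matrix Inequality Problem.* Consider the nonstrict form

$$\min\{\langle c,x\rangle+\langle d,y\rangle\mid B(x,y)\preceq0,\ x\in X,\ y\ge0\},$$

where the symmetric matrix $B(x,y)$ is affine in each of $x$ and $y$. Following [17], use matrix multipliers $S\succeq0$ and the Lagrangian $\langle c,x\rangle+\langle d,y\rangle+\operatorname{Tr}(SB(x,y))$. Restricting $x$ and $y$ to vertices, as above, makes $\beta_j(M)$ the value of a semidefinite program.

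The proof of Theorem 3 uses three facts about the multipliers: they range over a semialgebraic set, weak duality holds, and (11) holds. The first two are clear here. The third follows from the minimax theorem on the compact convex set $D(R)$ and from the uniform continuity of the Lagrangian on $X\times D(R)$ for fixed $S$. Theorem 3 therefore holds for this problem as well, without the strict dual feasibility condition used in [18].
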